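# When Wasserstein-Gradient Selection Reverses Model Collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

Filtering synthetic data against a fixed local target can drive recursive training to collapse. As a remedy, Qiao et al. (2026) rank samples by their Wasserstein gradient toward a reference distribution, and support this rule experimentally. We determine what the rule does when iterated, for an accumulating pool that the generator fits exactly.

The rule never collapses. At retention ratio $\alpha$, the divergence $\mathrm{KL}(\text{reference}\,\|\,\text{pool})$ never exceeds its initial value by more than $\alpha\log\Gamma(1+1/\alpha)$, and this constant is sharp. Whether it repairs earlier damage depends on the geometry of the reference. For quadratic cost and a regular connected reference, it has bounded regret against the best possible selection policy, from every initialization. Inside an isolated minority mode, it repairs nothing. Evaluating the gradient one generation ahead removes this failure. That rule has bounded regret on every compact metric space and attains the minimax recovery rate, including the leading constant.

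## 1 Introduction

A generative model that is retrained on its own outputs loses the tails of its distribution (Shumailov et al., 2024). Accumulating data across generations can stop this loss (Gerstgrasser et al., 2024). Qiao et al. (2026) argue that selection can restart it: in their Gaussian model, keeping the top-$\alpha$ samples near a local target makes the variance decay at a power law.

Their remedy scores each candidate by a Kantorovich potential between the synthetic distribution and a reference $Q$. Their convergence theorems concern the computation of a proxy reference, while the effect of selection across generations is tested empirically for ten rounds. Existing theory does not settle this effect. The score changes with the model, only its ranks are used, and every generation still discards a fixed fraction of the distribution.

> **(Q1)** *Can Wasserstein-gradient selection itself cause collapse when it is repeated indefinitely?*

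Section 3.1 shows that it cannot. Optimal transport always moves mass down the potential, so the accepted region contains at least as much reference mass as synthetic mass. This limits the lifetime damage to an explicit constant.

A model may, however, have lost diversity before the remedy is applied.

> **(Q2)** *Does selection restore the reference, and how much faster could any other selection policy do so?*

Section 3.2 proves our main inequality, which compares top-$\alpha$ selection with the best policy on each individual instance. Section 3.3 uses it to show recovery for connected references. Section 3.4 shows that recovery fails inside isolated minority modes, even with a perfect reference. Section 4 gives a look-ahead rule that is free of this failure. Appendix A discusses related work, and Appendix B contains all proofs.

## 2 Preliminaries

**Wasserstein Distance.** Let $(\mathcal X,d)$ be a compact metric space, $p\ge1$, $c=d^p$ and $\Delta=\max c$. Fix a reference probability measure $Q$ and write $\mathcal W(P)=\mathbb W_p^p(P,Q)$. For $u,f\in C(\mathcal X)$, put

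$$J(u)=\int\min_x\,[c(x,y)+u(x)]\,dQ(y),\qquad D(f,P)=\int f\,dP+J(-f).$$

The functional $J$ is concave and nondecreasing, and $J(u+b)=J(u)+b$ for constants $b$. Kantorovich duality states that $\mathcal W(P)=\max_fD(f,P)$ (Villani, 2009, Theorem 5.10). We call any maximizer a *potential* of $P$.

**Accumulate Paradigm.** We work at the population level and, as in Ferbach et al. (2024), assume that the generator reproduces its training distribution. Fix $\alpha\in(0,1)$ and $\beta=(1-\alpha)/\alpha$. At generation $t$, a *selection policy* chooses a Borel acceptance function $a_t:\mathcal X\to[0,1]$ with $\int a_t\,dP_t=\alpha$. The accepted batch joins the pool:

$$P_{t+1}=m_tP_t,\qquad m_t=1-\eta_t+\frac{\eta_t}{\alpha}a_t,\qquad \eta_t=\frac1{t+2}.\tag{1}$$

The multiplier lies between $1-\eta_t$ and $\rho_t=1+\beta\eta_t$. Set

$$\lambda_t=\log\rho_t,\qquad \Lambda_t=\prod_{j<t}\rho_j=\frac{\Gamma(t+2+\beta)}{\Gamma(2+\beta)\Gamma(t+2)}\sim\frac{t^\beta}{\Gamma(1+1/\alpha)}.\tag{2}$$

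Every policy satisfies $P_0/(t+1)\le P_t\le\Lambda_tP_0$.

**Wasserstein-Gradient Selection.** An acceptance function $a$ is *top-$\alpha$ for a score $f$* if, for some $q$, it equals $1$ on $\{f<q\}$ and $0$ on $\{f>q\}$. Ties may be broken arbitrarily. *Gradient selection* takes $a_t$ to be top-$\alpha$ for any potential $f_t$ of $P_t$.

The calibrated gradient of Qiao et al. is an increasing affine function of the potential. Gradient selection is therefore the population form of their Scheme II, with $Q$ as the proxy reference.

## 3 Theoretical Analysis

### 3.1 Gradient Selection Precludes Collapse

The divergence $\mathrm{KL}(Q\|P)$ detects lost modes. It is infinite when $Q$ is empirical and $P$ is continuous, so we also use the relaxation

$$E_\tau(P)=\inf_R\{\mathcal W(R)+\tau\,\mathrm{KL}(R\|P)\},\qquad\tau>0.$$

> **Theorem 1 (Lifetime Damage of Selection).** Let $\kappa_\alpha=\alpha\log\Gamma(1+1/\alpha)$. Under gradient selection, for all $t$ and $\tau$,
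> $$\mathrm{KL}(Q\|P_t)\le\mathrm{KL}(Q\|P_0)+\kappa_\alpha,\qquad E_\tau(P_t)\le E_\tau(P_0)+\tau\kappa_\alpha .$$
> The constant in the first inequality cannot be lowered. If $\operatorname{supp}Q\subset\operatorname{supp}P_0$, then the support of every weak limit point of $(P_t)$ contains $\operatorname{supp}Q$.

The proof is in Appendix B.2. At the ratio $\alpha=1/4$ used in the image experiments of Qiao et al., the bound is $\frac14\log24<0.8$ nats. It does not depend on the dimension, the metric or the number of generations, and it needs no fresh real data in the pool.

### 3.2 The Regret of Top-α Selection

Let $\mathrm{OPT}_t$ be the infimum of $\mathcal W(P_t)$ over all selection policies started from $P_0$. The competing policy knows $Q$ and $P_0$, and may be different for each $t$. Define

$$\mathrm{Reg}_T=\sum_{t<T}\lambda_t\big(\mathcal W(P_{t+1})-\mathrm{OPT}_{t+1}\big).$$

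Every term is nonnegative. Since $\lambda_t\sim\beta/t$, a policy that stays a fixed distance from optimal has regret of order $\log T$.

> **Theorem 2 (Regret of Top-α Selection).** Let $a_t$ be top-$\alpha$ for arbitrary continuous scores $f_t$. Let $e_t=\mathcal W(P_{t+1})-D(f_t,P_{t+1})\ge0$ be the duality gap of $f_t$ at the *next* pool. For every $P_0$ and $T\ge1$,
> $$\mathrm{Reg}_T\le\frac2\alpha\Big(\mathcal W(P_0)+\sum_{t<T}e_t\Big),\tag{3}$$
> $$\mathcal W(P_T)\le\frac{\Delta\,\mathrm{KL}(Q\|P_0)+\mathcal W(P_0)/\alpha+\sum_{t<T}(2/\alpha+\log\Lambda_t)\,e_t}{\log\Lambda_T}.\tag{4}$$
> If $\sum_te_t<\infty$ and $\operatorname{supp}Q\subset\operatorname{supp}P_0$, then $\mathcal W(P_t)\to0$.

The proof is in Appendix B.3. The difficulty is that $\mathcal W$ can decrease very slowly while a depleted mode regrows, so its descent alone gives no rate. We track instead the best transport cost available when the pool may be amplified by a factor $M$, integrated over $\log M$. Rejecting a sample can reduce this future potential. An exchange argument shows that the total reduction, over all scales $M$ at once, is paid for by the present decrease of $\mathcal W$.

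The scores need not be exact potentials. Errors from Sinkhorn regularization or estimation of the score enter only through $e_t$.

### 3.3 Connected References Are Recovered

> **Assumption 1.** $\mathcal X\subset\mathbb R^n$ carries the Euclidean metric and $p=2$. The reference $Q$ has a density bounded above and away from zero on a John domain contained in $\mathcal X$, and vanishes elsewhere.

John domains include all bounded connected Lipschitz domains. No regularity is required of $P_0$.

> **Theorem 3 (Recovery by Gradient Selection).** Under Assumption 1, there is $C=C(\mathcal X,Q,\alpha)$ such that gradient selection satisfies, for every $P_0$ and $T\ge1$,
> $$\mathrm{Reg}_T\le C,\qquad \mathcal W(P_T)\le\frac{\Delta\,\mathrm{KL}(Q\|P_0)+C}{\log\Lambda_T}.$$
> Moreover, $\mathcal W(P_t)\to0$ whenever $\operatorname{supp}Q\subset\operatorname{supp}P_0$.

The proof is in Appendix B.4. The support condition is also necessary, because (1) preserves supports. In this setting, gradient selection recovers the reference whenever any selection policy can.

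### 3.4 Isolated Minority Modes Freeze

Suppose that $\mathcal X=A\cup B$, where $A$ and $B$ are compact and

$$\operatorname{dist}(A,B)^p>p\,(\operatorname{diam}\mathcal X)^{p-1}(\operatorname{diam}A+\operatorname{diam}B).\tag{5}$$

> **Theorem 4 (Frozen Minority Modes).** Assume (5), and that both $P_0(A)$ and $(1+\beta/2)Q(A)$ lie in $(0,\min\{\alpha,1-\alpha\})$. Unless $Q(A)/P_0(A)$ belongs to a countable set depending only on $\alpha$, gradient selection satisfies
> $$P_t(\cdot\mid A)=P_0(\cdot\mid A)\quad\text{for all }t.$$
> If in addition $P_0(\cdot\mid A)\ne Q(\cdot\mid A)$, then $\inf_t\mathcal W(P_t)>0$.

The proof is in Appendix B.5. Any error in the total mass of $A$, however small, forces transport across the gap. The potential then places all of $A$ on one side of the threshold, so the mode is always accepted or rejected as a whole.

For example, take $\mathcal X=\{0,9,10\}$, $p=2$, $\alpha=1/4$ and $Q=0.95\,\delta_0+0.025\,\delta_9+0.025\,\delta_{10}$. Give $\{9,10\}$ a generic initial mass below $1/4$, split in the ratio $99:1$. That ratio persists forever.

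## 4 Methodology

Theorem 2 suggests making $e_t$ vanish. *Look-ahead selection* chooses any acceptance function $a_t$ that minimizes $\mathcal W(P_{t+1})$. Lemma 4 shows that this is again top-$\alpha$ selection, now for a potential of the updated pool.

For discrete measures, one step is a single transportation linear program. Its column sums equal $Q$, and its row sums lie between $(1-\eta_t)P_t$ and $\rho_tP_t$.

> **Theorem 5 (Optimality of Look-Ahead Selection).** On every compact metric space, look-ahead selection has the following properties.
>
> 1. $\mathcal W(P_t)$ and $\mathrm{KL}(Q\|P_t)$ are nonincreasing, and $\mathrm{Reg}_T\le2\mathcal W(P_0)/\alpha$ for all $T$.
> 2. If $\operatorname{supp}Q\subset\operatorname{supp}P_0$, then $\mathcal W(P_t)\to0$. If $\mathcal X$ is also finite, then $\mathcal W(P_t)=O(1/t)$.
> 3. Fix $\alpha$ and $\Delta_0,K>0$. Over all instances $(\mathcal X,Q,P_0)$ with $\Delta\le\Delta_0$ and $\mathrm{KL}(Q\|P_0)\le K$,
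> $$\sup\mathcal W(P_T)=(1+o(1))\,\frac{\alpha}{1-\alpha}\cdot\frac{\Delta_0K}{\log T},$$
> and $\sup\mathrm{OPT}_T$ has the same asymptotics.

The proof is in Appendix B.6. In the three-point example above, look-ahead selection recovers $Q$ at rate $1/t$, so gradient selection has unbounded regret there. Part 3 shows that the logarithmic worst-case rate is a limit of selection itself.

## 5 Lessons Learned

**Preventing Collapse and Repairing It Are Different Properties.** Gradient selection always prevents collapse. It can still leave a minority mode distorted forever, because the mode's total mass dominates the ranking.

**Planning Further Ahead Gains Little.** A policy with full knowledge of the instance improves on one-step look-ahead by at most $2\mathcal W(P_0)/\alpha$ in cumulative weighted error.

**Limitations.** The analysis assumes exact fitting and infinitely many candidates. All guarantees are relative to $Q$, so a biased proxy passes its bias to the pool. Scheme I of Qiao et al., which combines several potentials, is not covered. We do not prove polynomial rates on continuous spaces when $dQ/dP_0$ is bounded.

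## Appendix A Related Work

### A.1 Model Collapse

Ferbach et al. (2024) show that curation by a fixed reward concentrates the model on maximizers of that reward, and obtain stability by mixing in real data. Falahati et al. (2026) show that several competing rewards can preserve several basins. Bakshi and Chakraborty (2026) analyze filtering by a real-versus-synthetic classifier in terms of its error rates. Here the score is recomputed from the current model, and the goal is to recover an arbitrary reference.

### A.2 Data Selection

Recursion (1) with top-$\alpha$ weights is a nonparametric form of information-geometric optimization (Ollivier et al., 2017). Kimura and Akimoto (2026) prove collapse of its Gaussian version on fixed quadratic objectives. Rates of the form "initial divergence over elapsed time" are classical for mirror descent (Beck and Teboulle, 2003). That analysis uses the values of the gradient. Theorem 4 shows that its conclusion can fail when only a quantile threshold is used.

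### A.3 Optimal Transport

Scoring data by potentials is due to Just et al. (2023), and Li et al. (2024) give a federated version. Selection by full or partial transport cost appears in Kawano et al. (2021), Feng et al. (2024) and Chanda et al. (2026). A single look-ahead step belongs to this family, and we do not claim that optimization problem as new. Lemma 3 adapts the classical lattice argument for assignment duals (Shapley and Shubik, 1971; Topkis, 1978). Kawano et al. use a related submodularity property.

**Research Gap: Guarantees Across Generations.** These selection results concern one subset of a fixed dataset. In recursive training, each selection changes all later candidates. We know of no earlier damage bound, regret bound or freezing result for that recursion.

## Appendix B Proof

### B.1 Auxiliary Lemmata

Write $f^c(y)=\min_x[c(x,y)-f(x)]$, so that $J(-f)=\int f^c\,dQ$. We use three standard facts.

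- The function $\tilde f=(f^c)^c$ satisfies $\tilde f\ge f$ and $\tilde f^c=f^c$. It has oscillation at most $\Delta$ and is $L$-Lipschitz, where $L=p(\operatorname{diam}\mathcal X)^{p-1}$.
- If $f$ is a potential of $P$, then so is $\tilde f$, and the two agree on $\operatorname{supp}P$. Hence the convex compact set $\mathcal F$ of $L$-Lipschitz functions vanishing at a fixed point contains a potential of every $P$.
- If $f$ is a potential of $P$ and $(X,Y)$ is an optimal coupling of $(P,Q)$, then $f(X)+f^c(Y)=c(X,Y)$ almost surely.

> **Lemma 1.** For such $f$ and $(X,Y)$, almost surely $f(Y)\le f(X)-c(X,Y)$. If $a$ equals $1$ on $\{f<q\}$, equals $0$ on $\{f>q\}$ and takes values in $[0,1]$, then $a(Y)\ge a(X)$ almost surely.

*Proof.* Taking $x=Y$ in the definition of $f^c(Y)$ gives $f(Y)\le-f^c(Y)=f(X)-c(X,Y)$. Thus either $Y=X$ or $f(Y)<f(X)$. In both cases $a(Y)\ge a(X)$. ∎

> **Lemma 2.** $E_\tau(P)$ is attained at a measure $R=e^{-\psi/\tau}P$, where $\psi$ is a potential of $R$. If $a$ is top-$\alpha$ under $P$ for a potential $f$ of $P$, then $\int a\,dR\ge\alpha$.

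*Proof.* Consider $\psi\mapsto J(-\psi)-\tau\log\int e^{-\psi/\tau}dP$. It is unchanged by adding constants and does not decrease when $\psi$ is replaced by $\tilde\psi$. By compactness of $\mathcal F$, it has a maximizer $\psi$ over $C(\mathcal X)$. Normalize $\psi$ so that $R=e^{-\psi/\tau}P$ has mass one.

Perturb $\psi$ to $\psi+s(g-\psi)$, use concavity of $J$, and let $s\downarrow0$. This gives $J(-g)-J(-\psi)+\int(g-\psi)\,dR\le0$ for every continuous $g$. So $\psi$ is a potential of $R$. For any $R'$,

$$\mathcal W(R')+\tau\mathrm{KL}(R'\|P)\ge J(-\psi)+\int\psi\,dR'+\tau\mathrm{KL}(R'\|P)=J(-\psi)+\tau\mathrm{KL}(R'\|R),$$

with equality at $R'=R$. Hence $R$ is a minimizer.

Next, glue optimal couplings $(X,Y)$ of $(P,Q)$ and $(X',Y)$ of $(R,Q)$. Almost surely,

$$f(X)-c(X,Y)\ge f(X')-c(X',Y),\qquad \psi(X')-c(X',Y)\ge\psi(X)-c(X,Y).$$

Adding these gives $(f-\psi)(X)\ge(f-\psi)(X')$. Thus $S=\{f-\psi<q\}$ satisfies $R(S)\ge P(S)$.

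On $\{\psi<0\}$ we have $R\ge P$ and $a\ge\mathbf 1_S$. On $\{\psi>0\}$ we have $R\le P$ and $a\le\mathbf 1_S$. On $\{\psi=0\}$ we have $R=P$. Therefore $\int a\,d(R-P)\ge R(S)-P(S)\ge0$. ∎

For a continuous $v\ge0$ and a finite measure $\mu$ of mass at least one, define

$$H^v(\mu)=\sup_{w\in C(\mathcal X),\,w\ge0}\Big\{J(v+w)-\int w\,d\mu\Big\},\qquad H=H^0.$$

The function $H^v$ is nonincreasing in $\mu$, and $H^v\ge J(v)\ge0$. For a probability measure $P$, the quantity $J(u)-\int u\,dP$ is unchanged by adding constants to $u$. The constraint $u=v+w\ge v$ is then immaterial, so

$$H^v(P)=\mathcal W(P)+\int v\,dP.\tag{6}$$

In particular, $H^v(\mu)$ is finite, and

$$H(\mu)\le\mathcal W(R)\quad\text{for every probability measure }R\le\mu.\tag{7}$$

> **Lemma 3 (Exchange).** If $\mu'\le\mu$ have mass at least one and $\mu-\mu'$ is carried by $\{v=0\}$, then
> $$H(\mu')-H(\mu)\le H^v(\mu')-H^v(\mu).$$

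*Proof.* Take continuous $u\ge0$ and $z\ge v$. For fixed $y$, let $j(u)=\min_x[c(x,y)+u(x)]$. Then $j(u\wedge z)=\min\{j(u),j(z)\}$ and $j(u\vee z)\ge\max\{j(u),j(z)\}$. Integrating over $y$ gives

$$J(u)+J(z)\le J(u\wedge z)+J(u\vee z).$$

Since $\int v\,d(\mu-\mu')=0$,

$$\int u\,d\mu'+\int(z-v)\,d\mu-\int(u\wedge z)\,d\mu-\int(u\vee z-v)\,d\mu'=\int(z-u)_+\,d(\mu-\mu')\ge0.$$

The function $u\wedge z$ is admissible for $H(\mu)$, and $u\vee z-v$ is admissible for $H^v(\mu')$. Hence

$$\Big[J(u)-\int u\,d\mu'\Big]+\Big[J(z)-\int(z-v)\,d\mu\Big]\le H(\mu)+H^v(\mu').$$

Take suprema over $u$ and $z$. ∎

> **Lemma 4.** A look-ahead acceptance function exists. Up to a $P_t$-null set, each one is top-$\alpha$ for some potential of the resulting $P_{t+1}$.

*Proof.* The acceptance functions form a convex weak-\* compact subset of $L^\infty(P_t)$. Let $P^a$ denote the update (1). Then $\mathcal W(P^a)=\max_{f\in\mathcal F}D(f,P^a)$, and $D(f,P^a)$ is continuous and affine in $a$, and continuous and concave in $f$.

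By the minimax theorem (Sion, 1958), a minimizer $a$ exists, and every minimizer belongs to a saddle point $(a,f)$. Thus $f$ is a potential of $P^a$, and $a$ minimizes $\int fa\,dP_t$.

Let $a^*$ be top-$\alpha$ for $f$, with threshold $q$. The function $(f-q)(a-a^*)$ is nonnegative and has nonpositive integral. So $a=a^*$ almost everywhere on $\{f\ne q\}$. ∎

> **Lemma 5.** If $\operatorname{supp}Q\subset\operatorname{supp}P_0$, then for each $\varepsilon>0$ there are $M<\infty$ and a probability measure $R\le MP_0$ with $\mathcal W(R)\le\varepsilon$.

*Proof.* Partition $\operatorname{supp}Q$ into finitely many Borel sets $S_i$, each inside an open ball $B_i$ of radius $r$ centered in $\operatorname{supp}Q$. Then $P_0(B_i)>0$, and $R=\sum_iQ(S_i)P_0(\cdot\mid B_i)$ satisfies $\mathcal W(R)\le(2r)^p$. ∎

### B.2 Proof of Theorem 1

**Step 1: One generation.** Concavity of the logarithm gives $\log m_t\ge a_t\log\rho_t+(1-a_t)\log(1-\eta_t)$. Hence every probability measure $R$ with $\int a_t\,dR\ge\alpha$ satisfies

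$$\mathrm{KL}(R\|P_{t+1})\le\mathrm{KL}(R\|P_t)+k_t,\qquad k_t=-\alpha\log\rho_t-(1-\alpha)\log(1-\eta_t).$$

By Lemma 1 this applies to $R=Q$. By Lemma 2 it applies to the minimizer for $E_\tau(P_t)$, which gives $E_\tau(P_{t+1})\le E_\tau(P_t)+\tau k_t$.

**Step 2: Summation.** The number $k_t$ is the KL divergence of Bernoulli$(\alpha)$ from Bernoulli$(\alpha\rho_t)$, so it is nonnegative. By (2) and $\alpha\beta=1-\alpha$,

$$\sum_{t<T}k_t=(1-\alpha)\log(T+1)-\alpha\log\Lambda_T\ \uparrow\ \kappa_\alpha.$$

This proves both inequalities.

**Step 3: Sharpness.** Let $\mathcal X=\{0,1\}^T$ with the metric $d=c^{1/p}$, where $c(x,y)=\sum_{j=0}^{T-1}2^j|x_j-y_j|$. Let $P_0=Q$ be the product of Bernoulli$(\alpha)$ laws, and take $a_t(x)=x_t$.

By induction, $P_t$ is a product measure with parameters $\alpha\rho_j$ for $j<t$ and $\alpha$ for $j\ge t$. The function

$$f_t(x)=\sum_{j<t}2^jx_j-2^tx_t$$

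is $1$-Lipschitz for $c$, so $f_t^c=-f_t$. Also, $\int f_t\,d(P_t-Q)$ equals the cost of the coordinatewise monotone coupling. So $f_t$ is a potential of $P_t$.

It is negative exactly when $x_t=1$, so $a_t$ is a valid gradient selection. Finally, $\mathrm{KL}(Q\|P_T)=\sum_{t<T}k_t$, which tends to $\kappa_\alpha$.

**Step 4: Limit points.** The space of probability measures is weakly compact, $\mathcal W$ is continuous, and KL is jointly lower semicontinuous. Hence $E_\tau$ is lower semicontinuous, and every limit point $P_\infty$ satisfies $E_\tau(P_\infty)\le E_\tau(P_0)+\tau\kappa_\alpha$. By Lemma 5, the right side tends to $0$ as $\tau\downarrow0$.

Suppose that some $y\in\operatorname{supp}Q$ lies at distance $2r>0$ from $\operatorname{supp}P_\infty$. Then every $R\ll P_\infty$ has $\mathcal W(R)\ge r^pQ(B(y,r))>0$. This bounds $E_\tau(P_\infty)$ below uniformly in $\tau$, a contradiction. ∎

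### B.3 Proof of Theorem 2

Define

$$\Phi(P,N)=\int_1^NH(MP)\,\frac{dM}M,\qquad N\ge1.$$

In Steps 1–3 we fix a generation, drop the index $t$, and write $P'=P_{t+1}$. Put

$$v=(q-f)_+,\qquad G=\int(f-q)_+\,dP,\qquad h(M)=H^v(MP')-J(v)\quad(M\ge1).$$

The function $h$ is nonnegative and nonincreasing. Note that $m=\rho$ on $\{v>0\}$ and $m=1-\eta$ on $\{f>q\}$.

**Step 1: Descent.** We have $\int f\,d(P-P')=\int(f-q)(1-m)\,dP\ge\eta G$. Therefore

$$\mathcal W(P)\ge D(f,P)\ge\mathcal W(P')-e+\eta G.\tag{8}$$

By (6) and $J(v)\ge J(q-f)=q+J(-f)$,

$$h(1)\le\mathcal W(P')+\int v\,dP'-q-J(-f)=e+\int(v+f-q)\,dP'=e+(1-\eta)G.\tag{9}$$

**Step 2: Comparison at each scale.** Since $P\le P'/(1-\eta)$,

$$H^v(MP)\ge J(v)+h\Big(\frac M{1-\eta}\Big),\qquad M\ge1.\tag{10}$$

Apply Lemma 3 with $\mu=M\rho P$ and $\mu'=MP'$, and then use (10). For $M\ge1$, this gives

$$H(MP')\le H(M\rho P)+h(M)-h\Big(\frac{M\rho}{1-\eta}\Big).\tag{11}$$

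Now let $1\le M\le\rho$. Restricting the supremum in $H(MP)$ to functions above $v$ gives

$$H(MP)\ge H^v(MP)-M\int v\,dP\ge H^v(MP)-\int v\,dP'.$$

By (6), $\mathcal W(P')=J(v)+h(1)-\int v\,dP'$. Together with (10), this yields

$$\mathcal W(P')\le H(MP)+h(1)-h\Big(\frac M{1-\eta}\Big).\tag{12}$$

**Step 3: Integration over scales.** Integrate (11) over $[1,N]$ and (12) over $[1,\rho]$ against $dM/M$, and add:

$$\begin{aligned}\lambda\mathcal W(P')+\Phi(P',N)-\Phi(P,\rho N)&\le\lambda h(1)+\int_1^Nh\,\frac{dM}M-\int_{1/(1-\eta)}^{\rho N/(1-\eta)}h\,\frac{dM}M\\&\le\lambda h(1)+\int_1^{1/(1-\eta)}h\,\frac{dM}M\\&\le h(1)\log\frac\rho{1-\eta}.\end{aligned}$$

The bound does not depend on $N$. Since $\rho-(1-\eta)=\eta/\alpha$ and $\eta\le1/2$,

$$\log\frac\rho{1-\eta}\le\frac\eta{\alpha(1-\eta)}\le\frac1\alpha.$$

By (9), the bound is at most $(e+\eta G)/\alpha$. Using (8), we conclude that

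$$\lambda\mathcal W(P')+\Phi(P',N)\le\Phi(P,\rho N)+\frac{\mathcal W(P)-\mathcal W(P')+2e}\alpha.$$

Take $N=\Lambda_T/\Lambda_{t+1}$ at generation $t$, and sum over $s\le t<T$:

$$\sum_{t=s}^{T-1}\lambda_t\mathcal W(P_{t+1})\le\Phi\Big(P_s,\frac{\Lambda_T}{\Lambda_s}\Big)+\frac1\alpha\Big(\mathcal W(P_s)+2\sum_{t=s}^{T-1}e_t\Big).\tag{13}$$

**Step 4: Regret.** Let $b_t=H(\Lambda_tP_0)$. This sequence is nonnegative and nonincreasing, with $b_0=\mathcal W(P_0)$. Every policy stays below $\Lambda_tP_0$, so $b_t\le\mathrm{OPT}_t$ by (7). As $\lambda_t\le1/\alpha$,

$$\Phi(P_0,\Lambda_T)\le\sum_{t<T}\lambda_tb_t\le\sum_{t<T}\lambda_tb_{t+1}+\frac{b_0}\alpha.$$

Substituting into (13) with $s=0$ proves (3).

**Step 5: Rate.** Suppose that $Q=rP$ and $M\ge1$. A suitable convex combination of $\min(r,M)P$ and $MP$ is a probability measure $R\le MP$. It shares the mass $\min(r,M)P$ with $Q$. By (7),

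$$H(MP)\le\mathcal W(R)\le\Delta\int(r-M)_+\,dP.$$

Since $\int_1^\infty(r-M)_+\,dM/M\le r\log r-r+1$, it follows that

$$\Phi(P,\infty)\le\Delta\,\mathrm{KL}(Q\|P).\tag{14}$$

By (8), $\mathcal W(P_T)\le\mathcal W(P_{t+1})+\sum_{t<j<T}e_j$. Multiply by $\lambda_t$ and sum over $t<T$:

$$\mathcal W(P_T)\log\Lambda_T\le\sum_{t<T}\lambda_t\mathcal W(P_{t+1})+\sum_{j<T}e_j\log\Lambda_j.$$

Now (13) and (14) give (4).

**Step 6: Convergence.** If $\sum e_t<\infty$, then $\mathcal W(P_t)$ converges by (8). Under the support condition, Lemma 5 and (7) give $H(MP_0)\to0$ as $M\to\infty$. Thus $\Phi(P_0,\Lambda_T)=o(\log\Lambda_T)$. Dividing (13) by $\log\Lambda_T$ shows that the limit is zero. ∎

### B.4 Proof of Theorem 3

We use the following result of Letrouit and Mérigot (2024, Theorem 1.7). Under Assumption 1, let $\phi_\mu$ be the convex function with zero $Q$-mean whose gradient pushes $Q$ to $\mu$. For all probability measures $\mu,\nu$ on $\mathcal X$,

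$$\|\phi_\mu-\phi_\nu\|_{L^2(Q)}\le C_{Q,\mathcal X}\,\mathbb W_1(\mu,\nu)^{1/2}.$$

Let $f,f'$ be potentials of $P=P_t$ and $P'=P_{t+1}$, with $f=f_t$. Add constants so that $\int f^c\,dQ=\int f'^c\,dQ$. This changes neither the selection nor $e_t$.

The function $(|y|^2-f^c(y))/2$ is convex, and its gradient pushes $Q$ to $P$. It therefore equals $\phi_P$ up to a constant, and likewise for $f'$. Since $\mathbb W_1(P,P')\le\eta_t\operatorname{diam}\mathcal X$,

$$\|f^c-f'^c\|_{L^1(Q)}\le C_1\eta_t^{1/2}.$$

Put $e'=\mathcal W(P)-D(f',P)\ge0$. Then

$$I:=e_t+e'=\int(f'-f)\,d(P'-P).$$

Let $(X,Y)$ be an optimal coupling of $(P,Q)$. The variable $Z=c(X,Y)-f'(X)-f'^c(Y)$ is nonnegative and has mean $e'\le I$. Moreover, $(f-f')(X)=Z+(f'^c-f^c)(Y)$. Hence

$$\|f-f'\|_{L^1(P)}\le I+C_1\eta_t^{1/2}.$$

Because $|m_t-1|\le\eta_t/\alpha$, we obtain $I\le(\eta_t/\alpha)(I+C_1\eta_t^{1/2})$. When $\eta_t\le\alpha/2$, this gives

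$$e_t\le\frac{2C_1}\alpha\,\eta_t^{3/2}.$$

For the finitely many other generations, $e_t\le I\le2\Delta$, since both potentials have oscillation at most $\Delta$ on the common support of $P$ and $P'$.

Thus $\sum_t(2/\alpha+\log\Lambda_t)e_t$ is bounded independently of $P_0$. All three claims follow from Theorem 2. ∎

### B.5 Proof of Theorem 4

Write $\varepsilon=Q(A)$ and $\varepsilon_t=P_t(A)$. The exceptional set consists of all finite products of the numbers $\rho_j$ and $1-\eta_j$, including the empty product.

We show by induction that $\varepsilon_t<\min\{\alpha,1-\alpha\}$ and that $m_t$ is almost everywhere constant on $A$, equal to $\rho_t$ or $1-\eta_t$. If this holds before generation $t$, then $\varepsilon_t/\varepsilon_0$ is an exceptional number, so $\varepsilon_t\ne\varepsilon$.

Replace $f_t$ by the $L$-Lipschitz potential $f=\tilde f_t$, which agrees with it on $\operatorname{supp}P_t$.

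**Case 1: $\varepsilon_t>\varepsilon$.** An optimal coupling moves positive mass from $A$ to $B$. By Lemma 1, there are $x\in A$ and $y\in B$ with $f(x)-f(y)\ge\operatorname{dist}(A,B)^p$. The Lipschitz bound and (5) give $\min_Af>\max_Bf$.

If any positive mass in $A$ were accepted, all of $B$ would be accepted. This is impossible because $P_t(B)>\alpha$. So $m_t=1-\eta_t$ on $A$, and $\varepsilon_{t+1}<\varepsilon_t$.

**Case 2: $\varepsilon_t<\varepsilon$.** The same argument gives $\min_Bf>\max_Af$. If any positive mass in $A$ were rejected, all of $B$ would be rejected. This is impossible because $\varepsilon_t<\alpha$. So $m_t=\rho_t$ on $A$, and $\varepsilon_{t+1}\le(1+\beta/2)\varepsilon$.

This closes the induction and shows that the conditional law on $A$ never changes.

The set $A$ is both open and closed. Hence the probability measures whose restriction to $A$ is a multiple of $P_0(\cdot\mid A)$ form a weakly compact set. If the conditional laws differ, this set excludes $Q$, and $\mathcal W$ has a positive minimum on it. ∎

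### B.6 Proof of Theorem 5

**Step 1: Monotonicity and regret.** Lemma 4 gives $e_t=0$. The regret bound and convergence follow from Theorem 2, and $\mathcal W(P_t)$ is nonincreasing by (8).

Apply Lemma 1 to $P_{t+1}$ and its potential $f_t$. Since $m_t$ is an increasing function of $a_t$,

$$\int\log m_t\,dQ\ge\int\log m_t\,dP_{t+1}=\mathrm{KL}(P_{t+1}\|P_t)\ge0.$$

Hence $\mathrm{KL}(Q\|P_t)$ is nonincreasing.

**Step 2: Finite spaces.** Here $P_t\to Q$ pointwise, so eventually $\alpha Q\le P_t$. Then $a=\alpha\,dQ/dP_t$ is an acceptance function. By optimality and convexity of $\mathcal W$,

$$\mathcal W(P_{t+1})\le\mathcal W\big((1-\eta_t)P_t+\eta_tQ\big)\le(1-\eta_t)\mathcal W(P_t).$$

This gives $\mathcal W(P_t)=O(1/t)$.

**Step 3: Minimax upper bound.** Let $s=\lfloor\log T\rfloor$. By (4), $\mathcal W(P_s)\le\Delta_0(K+1/\alpha)/\log\Lambda_s$, which tends to zero uniformly over instances. By (13), (14) and Step 1,

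$$\mathcal W(P_T)\log\frac{\Lambda_T}{\Lambda_s}\le\Delta_0K+\frac{\mathcal W(P_s)}\alpha=\Delta_0K+o(1).$$

By (2), $\log(\Lambda_T/\Lambda_s)\sim\beta\log T$.

**Step 4: Minimax lower bound.** Take $\mathcal X=\{0,1\}$ with $c(0,1)=\Delta_0$. Put $\ell=\log\Lambda_T$ and, for large $T$, set

$$Q(\{1\})=\varepsilon=\frac K{\ell+\log\ell},\qquad P_0(\{1\})=\varepsilon e^{-K/\varepsilon}.$$

The point $1$ contributes exactly $K$ to $\mathrm{KL}(Q\|P_0)$ and the point $0$ contributes a negative amount, so the instance is admissible. Every policy has $P_T(\{1\})\le\Lambda_TP_0(\{1\})=\varepsilon/\ell$. Therefore

$$\mathrm{OPT}_T\ge\Delta_0\,\varepsilon\Big(1-\frac1\ell\Big)=(1-o(1))\frac{\Delta_0K}{\beta\log T}.$$

Since $\mathrm{OPT}_T\le\mathcal W(P_T)$, Steps 3 and 4 give both asymptotic statements. ∎
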